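\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PJ}{\mathcal{P}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The quartic cost of finite convergence for two-sets\\ convex feasibility problems with a linear optimization oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many calls to a linear optimization (LO) oracle are needed to find a common point of two convex sets, when the first set is accessed through the LO oracle and the second through exact projections. Suppose that the first set has diameter $D$ and that the intersection contains a ball of radius $r$ centred within distance $R$ of the starting point. For methods whose numbers of calls do not depend on the dimension, the optimal number of LO calls for accuracy $\epsilon\geq 0$ is of order $(D/r)^2\min\{\ln(1+r^2/\epsilon^2),(R/r)^2\}$. In particular, an exact solution costs $\Theta(D^2R^2/r^4)$ calls. The lower bound holds for randomized methods and for every fixed number of projections. For exact solutions it is attained by a finitely convergent variant of the approximate Douglas-Rachford algorithm. For deterministic methods in $\R^n$, we also show that the cost drops abruptly when the number of projections passes $n$, and that an exact solution costs $(1+o(1))n$ calls, as $n$ grows, when both sets are accessed through LO oracles.
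\end{abstract}
{\bf AMS:} 65K05, 90C25, 90C60, 68Q25.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
We study the cost of solving the convex feasibility problem
\begin{equation}\label{eq:prob}
\mbox{find } x^*\in A\cap B,
\end{equation}
where $A,B\subset\R^n$ are closed convex sets whose intersection has nonempty interior, and $A$ is compact and accessible only through a {\it linear optimization (LO) oracle}. The {\it approximate Douglas-Rachford (ApDR) algorithm} of D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} was designed for this kind of access. It replaces the projections of the Douglas-Rachford algorithm \cite{DR} with feasible inexact projections computed by the {\it conditional gradient (CondG) method} \cite{FW}. Its convergence is proved in \cite{DFU} both when CondG is used for the two sets and when the projection onto $B$ is exact. Two questions are left open there: the complexity of the algorithm, and its finite convergence when $A\cap B$ has an interior point. Behind them is a question that does not depend on the algorithm. How many linear optimizations does a point of $A\cap B$ cost?

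The aim of this paper is to answer that question. Let $A$ have diameter at most $D$, let $A\cap B$ contain a ball of radius $r$ whose unknown centre is within distance $R$ of the starting point, and set $\kappa:=D/r$. We prove three results.
\begin{enumerate}
\item Suppose that projections onto $B$ are available. The optimal dimension-free number of LO calls for finding $x$ with $\dist(x,A)+\dist(x,B)\le\epsilon$ is, up to absolute constants,
\begin{equation}\label{eq:Phi}
\Phi(\epsilon):=\frac{D^2}{r^2}\,\min\Big\{\ln\Big(1+\frac{r^2}{\epsilon^2}\Big),\ \frac{R^2}{r^2}\Big\},\qquad \Phi(0):=\frac{D^2R^2}{r^4}
\end{equation}
(Theorem~\ref{th:main}). The lower bound allows randomization, arbitrary query points and any fixed number of projections. A small modification of the ApDR algorithm solves Problem~\eqref{eq:prob} exactly with $O(\Phi(0))$ calls (Theorem~\ref{th:finite}).
\item In a given large dimension $n$, the trade-off between the two oracles has a sharp threshold at $n$ projections. For $R=D$, deterministic methods need $\Theta(\kappa^4)$ LO calls for an exact solution just below the threshold, and $\Theta(\kappa^2\min\{\kappa^2,\ln n\})$ calls just above it. Raising the number of projections to $e^{\sqrt n}$ brings no further gain (Theorem~\ref{th:threshold}).
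\item If both sets are accessed through LO oracles, then no deterministic method has a dimension-free termination bound. An exact solution costs between $n-3$ and $n+O(\kappa\sqrt{n\ln\kappa})$ calls (Theorem~\ref{th:twoLO}).
\end{enumerate}

The quantity $\Phi(0)$ is the product of the perceptron bound $(R/r)^2$ of Novikoff \cite{Novikoff} and the cost $(D/r)^2$ of one inexact projection. One might expect such a product to be avoidable. In convex minimization the cost of the inner CondG loop can be amortized \cite{LanZhou,TJNO}. For Problem~\eqref{eq:prob}, Braun, Pokutta and Weismantel \cite{BPW} reach accuracy $\epsilon$ with $O(D^2/\epsilon^2)$ calls by making a single call per alternation, and they point out that simulating each projection would square this number. Our lower bound shows that, for exact solutions, the product is unavoidable and the nested design of \cite{DFU} is optimal.

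Finite convergence of the exact Douglas-Rachford algorithm is known for special pairs of sets \cite{BD,BDNP}. With LO oracles, \cite{BPW} gives an exact method for polytopes, with a bound that depends on the distances between convex hulls of subsets of their vertices. Our upper bounds combine known ideas: the linear convergence argument of Beck and Teboulle \cite{BT}, stepping past the projection to force termination \cite{BTung,BWWX,Polyak}, and the determinant argument behind barycentric spanners \cite{AK}. An $O(\kappa^4)$ bound can also be deduced from the online method of Hazan and Kale \cite{HK}. The main contribution is the lower bound. Lower bounds for LO oracles are known for minimization over one set \cite{Jaggi,Lan} and for online learning \cite{Aggarwal}, and exact bounds for projection oracles are known for affine subspaces \cite{Han}. These do not apply to a fixed set $B$ that can be projected onto from anywhere while $A$ is explored by linear optimization. We use resisting oracles \cite{NY}, and random rotations with a tolerance for small coordinates \cite{CDHS,WS}. The new ingredient is a pair of sets for which each constraint of $B$ stays invisible to the projections until order $\kappa^2$ further LO calls have been made on $A$.

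The paper proceeds as follows. Section~\ref{sec:prelim} fixes the notation and the oracle model. Section~\ref{sec:condg} contains two estimates for the CondG method, and Section~\ref{sec:apdr} the finitely convergent algorithm. In Section~\ref{sec:lower} we prove the lower bound and the main theorem. Section~\ref{sec:dim} deals with the dependence on the dimension, and Section~\ref{sec:concl} with what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
In this section, we describe the oracle model and recall two basic facts. We write $\Ball(x,\rho)$ for the closed Euclidean ball, $\PJ_C$ for the projection onto a nonempty closed convex set $C$, and $[t]_+:=\max\{t,0\}$. The projection satisfies
\begin{equation}\label{eq:proj}
\langle u-\PJ_C(u),\,z-\PJ_C(u)\rangle\le 0,\qquad \forall z\in C.
\end{equation}
An {\it LO oracle} for a compact convex set $C$ is a map that assigns to each unit vector $c$ a maximizer of $\langle c,\cdot\rangle$ over $C$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise, and we have not tried to optimize them.

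\begin{definition}\label{def:inst}
Let $0<32r\le R\le D$ and $\kappa:=D/r$. An admissible instance in $\R^n$ consists of a compact convex set $A$ of diameter at most $D$ with an LO oracle, a closed convex set $B$, and a point $y^0\in A$, such that
\[
\Ball(\bar x,r)\subset A\cap B\quad\mbox{and}\quad\|\bar x-y^0\|\le R\qquad\mbox{for some }\bar x\in\R^n .
\]
The error of a point $x$ is $\err(x):=\dist(x,A)+\dist(x,B)$.
\end{definition}

\begin{definition}\label{def:method}
A $(T,N)$-method receives $n,r,R,D,\epsilon$ and $y^0$. It makes at most $T$ calls to the LO oracle of $A$ and at most $N$ calls to $\PJ_B$, in any order, and returns a point $x\in\R^n$. Its queries and its output are arbitrary functions of the previous answers. A randomized method may also use a random seed, and its rules are assumed to be measurable. The method has accuracy $\epsilon$ in $\R^n$ if, on every admissible instance in $\R^n$, it returns a point with $\err(x)\le\epsilon$ with probability at least $1/2$.
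\end{definition}

Thus a deterministic method of accuracy $0$ solves Problem~\eqref{eq:prob} exactly. Our upper bounds use only $\bar x\in A$ and $\Ball(\bar x,r)\subset B$. Hence the results also hold under this weaker form of Slater's condition.

The following estimate for spherical caps can be found in \cite[Lemma 2.2]{Ball}.
\begin{lemma}\label{le:cap}
Let $\xi$ be uniformly distributed on the unit sphere of a $k$-dimensional subspace of $\R^n$, and let $\|z\|\le L$. Then $|\langle z,\xi\rangle|>\gamma$ has probability at most $2\exp(-k\gamma^2/(2L^2))$, for every $\gamma>0$.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conditional gradient (CondG) method}\label{sec:condg}
In this section, we count the LO calls made by the CondG method in two situations. Both estimates are essentially known, and we include the short proofs. Let $C$ be a compact convex set of diameter at most $D$. Algorithm~\ref{alg:condg} computes a feasible inexact projection of $u\in\R^n$ onto $C$, starting from $y\in C$, with tolerance $\eta>0$.

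\begin{algorithm}[ht]
\caption{$\mathrm{CondG}_C(y,u,\eta)$}\label{alg:condg}
\begin{algorithmic}[1]
\STATE Set $w_0:=y$ and $\ell:=0$.
\STATE Compute a maximizer $z_\ell$ of $\langle u-w_\ell,\cdot\rangle$ over $C$, and set $\sigma_\ell:=\langle u-w_\ell,z_\ell-w_\ell\rangle$.
\STATE If $\sigma_\ell\le\eta$, {\bf return} $w_\ell$. Otherwise, let $w_{\ell+1}$ be the point of $[w_\ell,z_\ell]$ nearest to $u$.
\STATE Increase $\ell$ by one and go to Step 2.
\end{algorithmic}
\end{algorithm}

We call the passage from $w_\ell$ to $w_{\ell+1}$ a {\it CondG step towards $u$}. The output $y^+$ belongs to $C$ and satisfies
\begin{equation}\label{eq:inexact}
\langle u-y^+,z-y^+\rangle\le\eta,\qquad\forall z\in C.
\end{equation}
If $u=y$, then $y^+=y$. For the next bound, see also \cite{Jaggi,LanZhou}.

\begin{proposition}\label{pr:condg}
If $0<\eta\le D^2$, then Algorithm~\ref{alg:condg} makes at most $6D^2/\eta$ LO calls.
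\end{proposition}
\begin{proof}
Let $h_\ell:=\frac12\|w_\ell-u\|^2-\frac12\dist(u,C)^2$. Convexity gives $\sigma_\ell\ge h_\ell$, and Step 3 gives
\[
h_{\ell+1}\le h_\ell-\alpha\sigma_\ell+\alpha^2D^2/2,\qquad\forall\alpha\in[0,1].
\]
Taking $\alpha=2/(\ell+2)$, we obtain by induction that $h_\ell\le 2D^2/(\ell+2)$ for $\ell\ge1$. So $h_\ell\le\eta$ after $\lceil 2D^2/\eta\rceil$ steps. Taking $\alpha=\eta/D^2$, we see that every further step lowers $h_\ell$ by more than $\eta^2/(2D^2)$, so there are at most $2D^2/\eta$ of them. The number of calls is therefore at most $4D^2/\eta+2\le 6D^2/\eta$.
\end{proof}

For approximate solutions it is enough to alternate one projection with one CondG step. Related schemes appear in \cite{BPW,DFP}, and the argument below follows \cite{BT}.

\begin{proposition}\label{pr:alt}
Let $E$ be a closed convex set with $\Ball(0,r)\subset C-E$, and let $y^0\in C$ and $\epsilon>0$. While $d_k:=\dist(y^k,E)>\epsilon$, let $y^{k+1}$ be obtained from $y^k$ by one CondG step towards $\PJ_E(y^k)$. Then the number of steps is at most $2(D/r)^2\ln(1+r^2/\epsilon^2)$.
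\end{proposition}
\begin{proof}
Consider a step, and put $b:=\PJ_E(y^k)$ and $\nu:=(y^k-b)/d_k$. Write $-r\nu=a-b'$ with $a\in C$ and $b'\in E$. By \eqref{eq:proj}, the answer $z$ of the LO oracle satisfies
\[
\langle\nu,y^k-z\rangle\ge\langle\nu,y^k-a\rangle=d_k+\langle\nu,b-b'\rangle+r\ge d_k+r.
\]
In particular $d_k+r\le D$, so $\alpha:=d_k(d_k+r)/D^2$ belongs to $[0,1]$. Hence
\[
d_{k+1}^2\le\|y^k+\alpha(z-y^k)-b\|^2\le d_k^2\big(1-(d_k+r)^2/D^2\big).
\]
If $d_{k+1}>0$, this yields $d_{k+1}^{-2}\ge d_k^{-2}(1+(d_k^2+r^2)/D^2)$, which is equivalent to
\[
1+r^2/d_{k+1}^2\ge(1+r^2/D^2)(1+r^2/d_k^2).
\]
Suppose that $K\ge1$ steps are made. Since $d_0\le D$ and $d_{K-1}>\epsilon$, we obtain $(1+r^2/D^2)^K\le 1+r^2/\epsilon^2$. The result follows from $\ln(1+t)\ge t/2$ on $[0,1]$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A finitely convergent approximate Douglas-Rachford algorithm}\label{sec:apdr}
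In this section, we modify the ApDR algorithm so that it stops at a solution of Problem~\eqref{eq:prob}. The modified method is stated in Algorithm~\ref{alg:fapdr}.

\begin{algorithm}[ht]
\caption{Finite ApDR algorithm}\label{alg:fapdr}
\begin{algorithmic}[1]
\STATE Set $x^1:=y^0_A:=y^0$, $\eta:=r^2/16$ and $k:=1$.
\STATE Compute
\[
y^k_A:=\mathrm{CondG}_A(y^{k-1}_A,x^k,\eta),\qquad u^k:=2y_A^k-x^k,\qquad b^k:=\PJ_B(u^k).
\]
If $b^k=y^k_A$, {\bf return} $y_A^k$.
\STATE If $u^k=b^k$, set $y_B^k:=b^k$. Otherwise, set $\nu^k:=(u^k-b^k)/\|u^k-b^k\|$ and $y_B^k:=b^k-\frac r2\nu^k$.
\STATE Set $x^{k+1}:=x^k+y_B^k-y_A^k$, increase $k$ by one and go to Step 2.
\end{algorithmic}
\end{algorithm}

There are two differences from the algorithm of \cite{DFU}. The tolerance $\eta$ is fixed, so the cost of an inexact projection stays bounded. Also, Step 3 moves a distance $r/2$ past the projection onto $B$, as in \cite{BWWX,Polyak}. A point returned in Step 2 clearly belongs to $A\cap B$.

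\begin{theorem}\label{th:finite}
On every admissible instance, Algorithm~\ref{alg:fapdr} returns a point of $A\cap B$ after at most $8R^2/r^2+2$ projections onto $B$ and at most $800D^2R^2/r^4$ LO calls.
\end{theorem}
\begin{proof}
Consider an iteration $k$ at which the algorithm does not stop. Put $v_A:=x^k-y_A^k$ and $v_B:=u^k-y_B^k$, so that $y_A^k=x^{k+1}+v_B$, $y_B^k=x^{k+1}-v_A$ and $x^k-x^{k+1}=v_A+v_B$. Let $\chi_k:=1$ if $u^k\notin B$, and $\chi_k:=0$ otherwise.

If $\chi_k=0$, then $v_B=0$. If $\chi_k=1$, then $v_B=\|v_B\|\nu^k$ with $\|v_B\|\ge r/2$, and \eqref{eq:proj} with $z=\bar x+r\nu^k$ gives $\langle\nu^k,\bar x-y_B^k\rangle\le-r/2$. In both cases $\langle v_B,\bar x-y_B^k\rangle\le-\chi_kr^2/4$. Together with \eqref{eq:inexact}, this gives
\[
\langle x^k-x^{k+1},\bar x-x^{k+1}\rangle=\langle v_A,\bar x-y_A^k\rangle+\langle v_B,\bar x-y_B^k\rangle\le\eta-\chi_kr^2/4 .
\]
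Therefore
\begin{equation}\label{eq:fejer}
\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2+r^2/8-\chi_kr^2/2 .
\end{equation}
If $\chi_k=0$, then $x^{k+1}=y_A^k$, and so $u^{k+1}=y_A^{k+1}=y_A^k$. In that case iteration $k+1$ either stops or has $\chi_{k+1}=1$. By \eqref{eq:fejer}, any two consecutive iterations that do not stop lower $\|x^k-\bar x\|^2$ by at least $r^2/4$. Since $\|x^1-\bar x\|\le R$, there are at most $8R^2/r^2+2$ iterations. By Proposition~\ref{pr:condg}, each makes at most $96D^2/r^2$ LO calls, and the result follows from $R\ge32r$.
\end{proof}

\begin{remark}
If $r$ is unknown, one can run Algorithm~\ref{alg:fapdr} with the guesses $D/32,D/64,\ldots$, each time from $y^0$ and for the number of iterations given by Theorem~\ref{th:finite} with $R=D$. The costs grow geometrically, so the total is still $O(\kappa^4)$ LO calls.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower complexity bound}\label{sec:lower}
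In this section, we prove that the better of Proposition~\ref{pr:alt} and Theorem~\ref{th:finite} is optimal. We begin with the hard instances. Fix integers $m,q\ge1$ such that
\begin{equation}\label{eq:mq}
256(m+1)r^2\le R^2,\qquad 1024\,q\,r^2\le D^2,
\end{equation}
and set
\[
d:=m(4q+1)+1,\qquad\gamma:=8^{-m}r/d^2 .
\]
Note that $4\sqrt q+m+1\le d\le 6mq$. A {\it frame} is an ordered list of $d$ orthonormal vectors of $\R^n$, denoted by
\[
g_0,\ \ f_{1,1},\ldots,f_{1,4q},\ \ g_1,\ \ f_{2,1},\ldots,f_{2,4q},\ \ g_2,\ \ \ldots,\ \ f_{m,1},\ldots,f_{m,4q},\ \ g_m .
\]
We call $f_{i,1},\ldots,f_{i,4q}$ the $i$-th {\it block}. Given a frame, define the linear forms
\[
t_i(x):=\langle g_i,x\rangle,\qquad s_i(x):=\frac1{2\sqrt q}\sum_{j=1}^{4q}\langle f_{i,j},x\rangle .
\]
Let $B$ be the set of all $x$ such that $\|x\|\le R$, $t_0(x)\ge4r$ and, for $i=1,\ldots,m$,
\begin{align}
\Big(\sum_{j=1}^{4q}\big[\langle f_{i,j},x\rangle-\gamma\big]_+^2\Big)^{1/2}&\le t_{i-1}(x)+\gamma,\label{eq:B1}\\
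s_i(x)-\tfrac12t_{i-1}(x)-t_i(x)&\le d\gamma .\label{eq:B2}
\end{align}
This set is compact and convex. To define $A$, put
\[
v_{i,j}:=8r(g_0+\cdots+g_{i-1})+16r\sqrt q\,f_{i,j},\qquad \bar x:=8r(g_0+\cdots+g_m).
\]
Order the pairs $(i,j)$ lexicographically, and give the $k$-th pair the radius $r_{i,j}:=r+(4qm+1-k)d\gamma$. These radii decrease by $d\gamma$ at a time, and they lie in $[r+d\gamma,\,9r/8]$. Let
\[
K_{i,j}:=\big\{x\in\Ball(v_{i,j},r_{i,j}):~|\langle\xi,x\rangle|\le\gamma\mbox{ for }\xi=g_i\mbox{ and for every later frame vector }\xi\big\}.
\]
The {\it pieces} of $A$ are $\{0\}$, $K_{1,1},\ldots,K_{m,4q}$ and $\Ball(\bar x,r)$, in this order, and $A$ is the convex hull of their union. For a query $c$, the LO oracle takes the first piece on which $\max_A\langle c,\cdot\rangle$ is attained, and returns the maximizer of least norm in that piece. The starting point is $y^0:=0$.

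The construction works as follows. On $A$, inequality \eqref{eq:B2} forces $t_i$ to be at least about $t_{i-1}/8$, so every solution has a component along the last vector $g_m$. However, as long as less than a quarter of the $i$-th block is known, \eqref{eq:B2} follows from \eqref{eq:B1}, and projections give no information about $g_i$. The block can then be discovered only through the LO oracle, one vector per call. The next two lemmas make this precise.

\begin{lemma}\label{le:geom}
For every frame, the following hold:
\begin{enumerate}
\item[(i)] the instance above is admissible;
\item[(ii)] if $\err(x)\le8^{-m}r$, then $\|x\|\le2D$ and $t_m(x)>\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:mq}, we have $\|\bar x\|\le R/2$. The squared distance between any two of the points $0$, $v_{i,j}$, $\bar x$ is at most $64(m+1)r^2+512qr^2\le3D^2/4$. So the diameter of $A$ is at most $\sqrt3D/2+9r/4\le D$. If $x\in\Ball(\bar x,r)$, then $\|x\|\le R$ and $t_i(x)\ge7r$ for all $i$, while $s_i(x)$ and the left side of \eqref{eq:B1} are at most $r$. Hence $x\in B$, which proves (i).

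For (ii), we first show that the form $a_i:=s_i-\frac34t_{i-1}+t_i$, whose norm is less than $5/3$, satisfies
\begin{equation}\label{eq:A}
a_i(x)\ge-d\gamma,\qquad\forall x\in A,\quad i=1,\ldots,m .
\end{equation}
It suffices to check this on each piece, and it is clear at $0$. On $K_{l,j}$ with $l<i$, every coordinate that occurs in $a_i$ has absolute value at most $\gamma$, so $|a_i|\le(2\sqrt q+2)\gamma\le d\gamma$. At the centre of each remaining piece we have $a_i=2r$, so on these pieces $a_i\ge2r-\frac53\cdot\frac98r>0$.

Now let $\err(x)\le8^{-m}r$. Then $\|x\|\le R+r\le 2D$. Put $\beta:=d\gamma+\err(x)\le2\cdot8^{-m}r$. The forms in \eqref{eq:A} and \eqref{eq:B2} have norm at most $2$, so
\[
a_i(x)\ge-d\gamma-2\dist(x,A),\qquad s_i(x)-\tfrac12t_{i-1}(x)-t_i(x)\le d\gamma+2\dist(x,B).
\]
Subtracting, we obtain $t_i(x)\ge t_{i-1}(x)/8-\beta$. Since $t_0(x)\ge4r-\beta$, we conclude that
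\[
t_m(x)\ge4\cdot8^{-m}r-\tfrac87\beta>8^{-m}r>\gamma .\qedhere
\]
\end{proof}

Next, we describe a {\it simulated run} of a $(T,N)$-method with $T<mq$. The frame vectors are revealed in their order, and the answers are computed from the revealed vectors only. The other frame vectors are called {\it hidden}. At {\it stage} $(i,j)$, where $1\le i\le m$ and $0\le j<q$, the revealed vectors are those up to $g_{i-1}$, together with $f_{i,1},\ldots,f_{i,j}$. The run starts at stage $(1,0)$, and it records certain {\it test vectors} along the way.
\begin{itemize}
\item {\it Projection of $u$ at stage $(i,j)$.} Let $B'\supset B$ be defined by $\|x\|\le R$, by $t_0(x)\ge4r$, by \eqref{eq:B1} and \eqref{eq:B2} for the indices less than $i$, and by \eqref{eq:B1} for the index $i$ with the sum restricted to its first $j$ terms. Answer $\PJ_{B'}(u)$, and record the answer.
\item {\it LO query $c$ at stage $(i,j)$.} Record $Dc$, and then reveal $f_{i,j+1}$. For each piece $K$ up to $K_{i,j+1}$, let $K'\supset K$ be obtained by dropping the constraints that involve hidden vectors. Among the sets $K'$, take the first one on which the maximum of $\langle c,\cdot\rangle$ is largest. Answer its maximizer of least norm, and record the answer. If $j+1<q$, go to stage $(i,j+1)$. Otherwise, reveal the rest of the block and $g_i$, and go to stage $(i+1,0)$.
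\item {\it Output $x$.} Record $x$ if $\|x\|\le2D$.
\end{itemize}
Since $T<mq$, the vector $g_m$ is never revealed. There are at most $N+2T+1\le N+d$ test vectors, all of norm at most $2D$. We say that the simulated run is {\it good} if
\begin{equation}\label{eq:good}
|\langle z,\xi\rangle|\le\gamma\quad\mbox{for every test vector $z$ and every $\xi$ that was hidden when $z$ was recorded.}
\end{equation}

\begin{lemma}\label{le:sim}
A good simulated run coincides with the run of the method on the true oracles, and its output $x$ satisfies $\err(x)>8^{-m}r$.
\end{lemma}
\begin{proof}
Consider the answer $z=\PJ_{B'}(u)$ at stage $(i,j)$. As $B\subset B'$, it suffices to show that $z\in B$. By \eqref{eq:good}, the hidden vectors contribute nothing to the sums in \eqref{eq:B1}. So \eqref{eq:B1} holds for the index $i$. The Cauchy-Schwarz inequality and $j<q$ then give
\[
s_i(z)\le2\sqrt q\,\gamma+\frac1{2\sqrt q}\sum_{k=1}^{j}\big[\langle f_{i,k},z\rangle-\gamma\big]_+\le2\sqrt q\,\gamma+\frac12\big(t_{i-1}(z)+\gamma\big).
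\]
Since $t_i(z)\ge-\gamma$ and $2\sqrt q+3/2\le d$, inequality \eqref{eq:B2} holds for the index $i$. For a larger index, all the vectors that occur in \eqref{eq:B1} and \eqref{eq:B2} are hidden, and both inequalities follow directly from \eqref{eq:good}. Therefore $z=\PJ_B(u)$.

Now consider an LO query $c$ at stage $(i,j)$, with simulated answer $z\in K'$. By \eqref{eq:good}, $z$ satisfies the dropped constraints, so $z\in K\subset A$. The vector $g_i$ is hidden when $z$ is computed, so $K'_{i,j+1}$ is the whole ball $\Ball(v_{i,j+1},r_{i,j+1})$. Hence
\[
\langle c,z\rangle\ge\langle c,v_{i,j+1}\rangle+r_{i,j+1}.
\]
Take a piece after $K_{i,j+1}$, with centre $v$ and radius $\rho\le r_{i,j+1}-d\gamma$. The vector $v-v_{i,j+1}$ is a combination of frame vectors that were hidden when $Dc$ was recorded. The absolute values of its coefficients sum to at most $8r(4\sqrt q+m+1)\le8rd$. Thus, by \eqref{eq:good}, the values of $\langle c,\cdot\rangle$ on this piece are at most
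\[
\langle c,v\rangle+\rho\le\langle c,v_{i,j+1}\rangle+8rd\gamma/D+r_{i,j+1}-d\gamma<\langle c,z\rangle .
\]
The other pieces are contained in the enlarged sets used by the simulation. So $z$ maximizes $\langle c,\cdot\rangle$ over $A$, and no piece before $K$ attains this maximum. The maximizers in $K$ are also maximizers in $K'$, so $z$ has least norm among them. Therefore $z$ is the answer of the true oracle.

Finally, the output satisfies $\|x\|>2D$ or, by \eqref{eq:good}, $t_m(x)\le\gamma$. The last assertion follows from Lemma~\ref{le:geom}(ii).
\end{proof}

\begin{proposition}\label{pr:lower}
Let $m,q\ge1$ satisfy \eqref{eq:mq}, let $T<mq$ and $0\le\epsilon\le8^{-m}r$.
\begin{enumerate}
\item[(i)] If $n\ge N+2d$, then no deterministic $(T,N)$-method has accuracy $\epsilon$ in $\R^n$.
\item[(ii)] If $n\ge d+8\cdot64^md^4\kappa^2\ln\big(8d(N+d)\big)$, then no randomized $(T,N)$-method has accuracy $\epsilon$ in $\R^n$.
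\end{enumerate}
\end{proposition}
\begin{proof}
For (i), we build the frame during the simulated run. Each frame vector is chosen when it is revealed, or at the end if it is never revealed. We take it orthogonal to the previous frame vectors and to all test vectors recorded so far. These are fewer than $N+2d$ vectors, so the choice is possible. The resulting run is good, and Lemma~\ref{le:sim} applies.

For (ii), choose the frame uniformly at random, independently of the seed. Fix $l$ and $k$. Consider the event that the $l$-th test vector is recorded when exactly $k$ frame vectors have been revealed. This event, and the test vector on it, are determined by the seed and the first $k$ frame vectors. Conditionally on these data, each hidden vector is uniformly distributed on the unit sphere of a subspace of dimension $n-k\ge n-d$. For fixed $l$, the events are disjoint. By Lemma~\ref{le:cap} and a union bound, the simulated run fails to be good with probability at most
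\[
2d(N+d)\exp\big(-(n-d)\gamma^2/(8D^2)\big)\le1/4 .
\]
Hence there is a fixed frame for which the run is good with probability at least $3/4$ over the seed. By Lemma~\ref{le:sim}, the method succeeds on the corresponding instance with probability at most $1/4$.
\end{proof}

We now present the main result. Let $T^*(\epsilon)$ be the least $T$ for which there is an $N$ such that, for every $n$, some $(T,N)$-method has accuracy $\epsilon$ in $\R^n$. The number $N$ may depend on $r,R,D$ and $\epsilon$ in any way.

\begin{theorem}\label{th:main}
There is an absolute constant $c_0>0$ such that, for $32r\le R\le D$ and $0\le\epsilon\le R/256$,
\[
c_0\,\Phi(\epsilon)\le T^*(\epsilon)\le800\,\Phi(\epsilon),
\]
where $\Phi$ is given by \eqref{eq:Phi}. This holds both for deterministic and for randomized methods. In particular, $T^*(0)=\Theta(D^2R^2/r^4)$, and Algorithm~\ref{alg:fapdr} is optimal up to a constant factor.
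\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{th:finite} and from Proposition~\ref{pr:alt} with $C=A$ and $E=B$. For the lower bound, put $r':=\max\{r,8\epsilon\}\le R/32$. An instance that is admissible for $r'$ is admissible for $r$. We apply Proposition~\ref{pr:lower} with $r'$ in place of $r$ and
\[
q:=\Big\lfloor\frac{D^2}{1024r'^2}\Big\rfloor,\qquad m:=\min\Big\{\Big\lfloor\frac{R^2}{256r'^2}\Big\rfloor-1,\ \Big\lfloor\log_8\frac{r'}{\epsilon}\Big\rfloor\Big\},
\]
where the second term is omitted if $\epsilon=0$. Both integers are positive. For every $N$, the hypotheses on $n$ hold when $n$ is large, so $T^*(\epsilon)\ge mq$.

If $8\epsilon\le r$, then $q\ge\kappa^2/2048$ and $m\ge\min\{R^2/(512r^2),\frac12\log_8(r/\epsilon)\}$, while $\ln(1+r^2/\epsilon^2)\le3\ln(r/\epsilon)$. So $mq=\Omega(\Phi(\epsilon))$. If $8\epsilon>r$, then $mq\ge q=\Omega(D^2/\epsilon^2)$, and $\Phi(\epsilon)\le D^2/\epsilon^2$.
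\end{proof}

\begin{remark}
The only property of $\PJ_B$ used in Lemma~\ref{le:sim} is that a minimizer over $B'$ that lies in $B$ is the minimizer over $B$. So the lower bound remains true if, in one call, the method may minimize over $B$ any strictly convex function on $\R^n$ of its choice. It also remains true if the method is given the ball $\Ball(6rg_0,\gamma)$, which lies in $B$, because $g_0$ is revealed from the start.
\end{remark}

\begin{remark}
Online linear optimization over $A$ gives a method for Problem~\eqref{eq:prob}. When the learner plays $y\in A\setminus B$, charge it the loss $\langle\nu,\cdot\rangle$, where $\nu$ is the unit vector along $y-\PJ_B(y)$. Since $\langle\nu,y-\bar x\rangle\ge r$, a learner with average regret below $r$ must play a point of $B$. So Theorem~\ref{th:main} implies that such a learner needs $\Omega(\kappa^4)$ LO calls in high dimension. We claim no novelty for this consequence; see \cite{Aggarwal} for lower bounds in the online model. Theorem~\ref{th:main} says that the same cost persists offline, when $B$ is fixed and can be queried outside $A$.
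\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Dependence on the dimension}\label{sec:dim}
In this section, we allow the number of calls to grow with $n$, and we take $R=D$. Besides the model of Section~\ref{sec:prelim}, we consider the {\it model with two LO oracles}. There, $B$ also has diameter at most $D$, a point of $B$ is given, and $\PJ_B$ is replaced with an LO oracle for $B$. We first show that a known ball inside $B$, even a small one far from $A$, reduces the exact problem to the approximate one.

\begin{lemma}\label{le:interior}
Suppose that we know $p$, $\rho>0$ and $L\ge r$ with $\Ball(p,\rho)\subset B$ and $\|p-\bar x\|\le L$. Then, in either model, a point of $A\cap B$ can be found with at most $1+32\kappa^2\ln(1+4L^2/\rho^2)$ calls to each oracle.
\end{lemma}
\begin{proof}
Put $\tau:=r/(4L)$ and $\hat B:=(1-\tau)B+\tau p$. By convexity, $\hat B+\Ball(0,\tau\rho)\subset B$. Moreover, $\hat B$ contains the ball of radius $3r/4$ centred at $(1-\tau)\bar x+\tau p$, and so it contains $\Ball(\bar x,r/2)$. An oracle call for $\hat B$ costs one call for $B$. Apply Proposition~\ref{pr:alt} with radius $r/2$ and accuracy $\tau\rho$. In the first model take $(C,E)=(A,\hat B)$. In the second take $(C,E)=(A-\hat B,\{0\})$, where $C$ has diameter at most $2D$, start from $y^0-p$, and store each iterate as a difference of points of $A$ and $\hat B$. In both cases we obtain $y\in A$ with $\dist(y,\hat B)\le\tau\rho$, and hence $y\in B$.
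\end{proof}

Such a ball can be found with slightly more than $n$ calls. We use a determinant argument in the spirit of \cite{AK}, and we imitate an LO call by projecting a distant point, as in \cite{Woodstock}.

\begin{proposition}\label{pr:span}
Let $s\in\{1,\ldots,n\}$ and $T_s:=\kappa^2\big(\ln n+(n/s)\ln\kappa\big)$. In either model, a deterministic method finds a point of $A\cap B$ with $O(T_s)$ calls for $A$ and $n+s+O(T_s)$ calls for $B$.
\end{proposition}
\begin{proof}
Move the origin to $\PJ_B(y^0)$, or to the given point of $B$. Then $0\in B$ and $\|\bar x\|\le D$. Put $M:=4\kappa^2r$. For every unit vector $c$, one call yields a point $v\in B$ with
\begin{equation}\label{eq:probe}
\|v\|\le M,\qquad\langle c,v\rangle\ge\langle c,\bar x\rangle+3r/4 .
\end{equation}
This is clear for an LO oracle. For projections, take $v=\PJ_B(Mc)$ and $z=\bar x+rc$. Then $\|v\|\le M$, and \eqref{eq:proj} gives $M\langle c,z-v\rangle\le\langle v,z-v\rangle\le\|z\|^2/4\le D^2$, which proves \eqref{eq:probe}.

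Let $P:=(6\kappa)^{4n/s}$ and $\lambda:=r^2/(32P)$. Start with the matrix $G:=\lambda I$ and the vector $w:=0$. While the least eigenvalue of $G$ is less than $2\lambda$, take a corresponding unit eigenvector $c$ with $\langle c,w\rangle\ge0$, and compute $v$ as in \eqref{eq:probe}. If $\langle c,v\rangle\ge r/4$, {\it accept} $v$ and replace $G$ with $G+vv^T$. Otherwise, {\it reject} $v$ and replace $w$ with $w-\frac r2c$.

At a rejection, \eqref{eq:probe} gives $\langle c,w-\bar x\rangle\ge r/2$, so $\|w-\bar x\|^2$ decreases by at least $r^2/4$. Hence there are at most $4\kappa^2$ rejections. At an acceptance, $\det G$ is multiplied by $1+v^TG^{-1}v\ge\langle c,v\rangle^2/(2\lambda)\ge P$. After $n+s\le2n$ acceptances, the arithmetic-geometric mean inequality for the eigenvalues would give
\[
P^{n+s}\le\det(G/\lambda)\le(1+2M^2/\lambda)^n=(1+1024\kappa^4P)^n<\big((6\kappa)^4P\big)^n=P^{n+s}.
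\]
So the loop ends with $J<n+s$ accepted points $v_1,\ldots,v_J$, and then $\sum_i\langle c,v_i\rangle^2\ge\lambda$ for every unit vector $c$.

Put $v_0:=0$, and let $p$ be the average of $v_0,\ldots,v_J$. For every unit vector $c$, the largest and the smallest of the numbers $\langle c,v_i\rangle$ differ by at least $\sqrt{\lambda/J}$. So the largest exceeds their average $\langle c,p\rangle$ by at least $\sqrt{\lambda/J}/(J+1)\ge\rho:=\sqrt\lambda/(2n)^{3/2}$. This means that $\Ball(p,\rho)\subset\conv\{v_0,\ldots,v_J\}\subset B$. Finally, $\|p-\bar x\|\le L:=5\kappa^2r$ and $\kappa^2\ln(L/\rho)=O(T_s)$, so Lemma~\ref{le:interior} completes the proof.
\end{proof}

Let $T(n,N)$ be the least $T$ such that some deterministic $(T,N)$-method solves Problem~\eqref{eq:prob} exactly on all admissible instances in $\R^n$. The next result shows that $T(n,N)$ has a threshold at $N\approx n$.

\begin{theorem}\label{th:threshold}
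Let $R=D$ and $\kappa\ge32$.
\begin{enumerate}
\item[(i)] If $10\kappa^2\le N\le n-\kappa^4$, then $T(n,N)=\Theta(\kappa^4)$.
\item[(ii)] Fix $\theta\in(0,1)$. If $\kappa$ is large enough, $n\ge\kappa^{40}$ and $(1+\theta)n\le N\le e^{\sqrt n}$, then
\[
T(n,N)=\Theta\big(\kappa^2\min\{\kappa^2,\ln n\}\big).
\]
The constants and the required size of $\kappa$ depend only on $\theta$.
\item[(iii)] If $n\ge\kappa^2\ln\kappa$, then the optimal total number of calls to the two oracles for a deterministic exact method is $\Theta(\min\{\kappa^4,n\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds of order $\kappa^4$ follow from Theorem~\ref{th:finite}. The remaining upper bounds follow from Proposition~\ref{pr:span}. For (ii), take $s=\lceil\theta n/2\rceil$, so that $T_s=O(\theta^{-1}\kappa^2\ln n)=o(n)$. For (iii), take $s=n$, so that $T_s=O(n)$.

For the lower bounds, let $q:=\lfloor\kappa^2/1024\rfloor$ and $m_0:=\lfloor\kappa^2/256\rfloor-1$. In (i), take $m=m_0$. Then $2d\le\kappa^4$, and Proposition~\ref{pr:lower}(i) applies. In (ii), take $m=\min\{m_0,\lfloor(\ln n)/34\rfloor\}$. Then $64^m\le n^{1/8}$, $d\le\kappa^2\ln n$ and $\kappa^{10}\le n^{1/4}$. So the dimension required in Proposition~\ref{pr:lower}(ii) is $O(n^{7/8}\ln^4n)$, which is at most $n$ when $\kappa$ is large. In (iii), take $m=\min\{m_0,\lfloor n/(24q)\rfloor\}$. Then $mq+2d\le13mq\le n$, and Proposition~\ref{pr:lower}(i) excludes every method with fewer than $mq$ calls in total. In each case, $mq$ has the stated order.
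\end{proof}

We end this section with the model with two LO oracles, which includes the ApDR algorithm with CondG applied to both sets. Here the logarithm in \eqref{eq:Phi} is no longer truncated at $R^2/r^2$.

\begin{theorem}\label{th:twoLO}
Consider deterministic methods in the model with two LO oracles, with $\kappa\ge32$, and let $T$ be the total number of calls.
\begin{enumerate}
\item[(i)] Accuracy $\epsilon>0$ is attained with $T\le16\kappa^2\ln(1+r^2/\epsilon^2)$. Conversely, every method of accuracy $\epsilon$ in $\R^n$ needs
\[
T\ge\min\Big\{n-3,\ \frac{\kappa^2}{18}\ln\Big(1+\frac{r^2}{4\epsilon^2}\Big)-2\Big\}.
\]
\item[(ii)] Every exact method needs $T\ge n-3$. If $n\ge\kappa^2\ln\kappa$, then some exact method has $T\le n+O(\kappa\sqrt{n\ln\kappa})$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in (i) is Proposition~\ref{pr:alt} with $C=A-B$ and $E=\{0\}$. The upper bound in (ii) is Proposition~\ref{pr:span} with $s=\lceil\kappa\sqrt{n\ln\kappa}\rceil$, because $\kappa\ln n=O(\sqrt{n\ln\kappa})$ for $n\ge\kappa^2\ln\kappa$.

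For the lower bounds, consider a method with $T\le n-4$, and put $L:=D/3$. We build orthonormal vectors $f_1,f_2,\ldots$ and points $v_1,v_2,\ldots$, each point being assigned to $A$ or to $B$. Let $S_k$ be the span of $f_1,\ldots,f_k$. The starting points are $v_1:=Lf_1$ for $A$ and $v_2:=Lf_2$ for $B$. Number the queries $c_3,c_4,\ldots$. Given $c_k$, choose a unit vector $f_k\perp S_{k-1}$ such that $c_k\in S_k$ and $\langle c_k,f_k\rangle\ge0$. Assign the point
\[
v_k:=rc_k+Lf_k
\]
to the queried set. Answer the first maximizer of $\langle c_k,\cdot\rangle$ among the points assigned to that set so far.

When the method returns $x$, we have $K\le T+2\le n-2$ points. Choose a unit vector $f$ orthogonal to $S_K$ and to $x$, and put $\bar x:=Lf$. Let each of $A$ and $B$ be the convex hull of its points and of $\Ball(\bar x,r)$. Both sets lie in $\Ball(0,L+r)$, so their diameters are at most $D$. The answers are valid for these sets. Indeed, $\langle c_k,v_k\rangle\ge r$, whereas $\langle c_k,\cdot\rangle\le r$ on $\Ball(\bar x,r)$ and at every $v_l$ with $l>k$.

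Let $\sigma_k:=1$ if $v_k$ is assigned to $A$, and $\sigma_k:=-1$ otherwise. Define
\[
u_0:=0,\qquad u_k:=u_{k-1}+\sigma_k\frac{1+r\|u_{k-1}\|}{L}f_k,\quad k=1,\ldots,K.
\]
Since $v_k\in S_k$, $\langle f_k,v_k\rangle\ge L$ and $|\langle u_{k-1},v_k\rangle|\le r\|u_{k-1}\|$, we have $\sigma_k\langle u_K,v_k\rangle=\sigma_k\langle u_k,v_k\rangle\ge1$. Moreover, $1+r^2\|u_k\|^2\le(1+2r^2/L^2)(1+r^2\|u_{k-1}\|^2)$. Hence $\delta:=1/\|u_K\|$ satisfies
\begin{equation}\label{eq:delta}
0<\delta\le L,\qquad \ln(1+r^2/\delta^2)\le18(T+2)/\kappa^2 .
\end{equation}
Put $u:=\delta u_K$. On $\Ball(\bar x,r)$ we have $\langle2f\pm u,\cdot\rangle\ge2L-\sqrt5\,r\ge\delta$. Therefore $\langle2f+u,\cdot\rangle\ge\delta$ on $A$ and $\langle2f-u,\cdot\rangle\ge\delta$ on $B$. As $x\perp f$, we conclude that
\[
\err(x)\ge\frac{\delta-\langle u,x\rangle}{\sqrt5}+\frac{\delta+\langle u,x\rangle}{\sqrt5}\ge\frac\delta2>0 .
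\]
So the method is not exact. If it has accuracy $\epsilon$, then $\delta\le2\epsilon$, and \eqref{eq:delta} gives the bound in (i).
\end{proof}

\begin{remark}
In an infinite-dimensional Hilbert space, the construction above can be continued for as long as the method runs. If the method stops, its output is not a solution of the resulting instance. If it never stops, all the answers are valid for the two sets obtained as the closed convex hulls of their points and of $\Ball(0,r)$. So no deterministic method with two LO oracles can stop at a solution on every admissible instance in such a space.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}
We have determined, up to absolute constants, the dimension-free LO complexity of Problem~\eqref{eq:prob} when the intersection has an interior point. With projections onto one set, finite convergence costs $\Theta(D^2R^2/r^4)$ LO calls, and a variant of the ApDR algorithm attains this bound. With LO oracles for both sets, it costs about $n$ calls in high dimension. In particular, the finite termination observed in the planar experiments of \cite{DFU} has no dimension-free counterpart when both sets are accessed only through CondG.

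Several cases are not settled here. We have not decided whether the unmodified ApDR algorithm terminates in a fixed dimension. The quartic lower bound holds in dimension $N+O(\kappa^4)$ for deterministic methods, but our proof for randomized methods needs a dimension exponential in $(R/r)^2$. In dimension $n\ge\kappa^{40}$, with $R=D$, it gives only $\Omega(\kappa^2\min\{\kappa^2,\ln n\})$ for randomized methods that make fewer than $n$ projections. Finally, Theorem~\ref{th:twoLO} is proved for deterministic methods only.

\end{document}
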